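# How Many Bits of External Information Are Needed in MDPs with Irreversible Dynamics?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process (MDP) with irreversible dynamics, sub-linear regret is impossible without outside help. Maillard, Mann, Ortner and Mannor state a regret bound of order $\tilde O(\sqrt T)$ that uses $O(\log T)$ roll-out transitions. It assumes sharp action-gaps and a mobility condition, and it grows with the inverse of the smallest transition probability $p_{\min}$. We determine how much help is needed for a guarantee that does not depend on $p_{\min}$.

We let the learner put arbitrary yes/no questions to a source that knows the MDP. Even under sharpness and mobility, regret $\sqrt T$ requires $\Omega(S^2A\log T)$ answers in expectation, for $S\ge10$ states, $A\ge5$ actions and $T$ above a polynomial in $SA$. Conversely, for fixed $S$ and $A$, one message of $(\frac14S^2A+o(1))\log_2T$ bits suffices in every MDP. Over all MDPs, no fixed budget below $\frac14S(S-1)(A-1)\log_2T-O(1)$ bits suffices, and this leading constant is exact when the rewards and the transitions of one action are known. Roll-outs need $\Omega(T^2)$ transitions for the same guarantee, and a teacher who names optimal actions needs $\Omega(T^{1/6})$ queries. All lower bounds are minimax and use transition probabilities of order $1/T$.

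**Keywords:** Reinforcement learning, Multi-chain, Lower bounds, Advice complexity, Non-stationary policies.

## 1. Introduction

An agent that lives through a single trajectory of an unknown MDP may be unable to undo a mistake. If one of two actions leads to Heaven and the other to Hell, its own experience arrives too late to be useful. Any guarantee for such MDPs must therefore rest on information from outside.

**Motivation** Maillard et al. (2019) ask how much of this information is required. Their learner may request simulated roll-outs from its current state. Their Theorem 7 states that $O(\log T)$ simulated transitions give regret $\tilde O(\sqrt T)$ in MDPs with sharp action-gaps that satisfy a mobility assumption.

That regret bound contains a factor $1/p_{\min}$, so it says nothing once $p_{\min}\le T^{-1/2}$. This excludes rare failures and rare repairs, which are natural features of irreversible systems. It also excludes the experiments of that paper, where a trap is left with probability $10^{-4}=3/T$.

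We ask how far the theorem can be improved in this direction:

(i) Can roll-outs give a guarantee free of $p_{\min}$?

(ii) Can some other source of information give it with fewer than order $\log T$ bits?

(iii) How many bits are needed if all structural assumptions are dropped?

**Setting** To cover every kind of help at once, we count bits. The learner may ask any yes/no question, at any time and at no cost, of a source that knows the MDP. Simulators, experts and teachers are particular sources, once their replies are written in binary. Regret is measured against the best $T$-step policy, as in Maillard et al. (2019).

**Previous work** In communicating MDPs of small diameter no help is needed (Jaksch et al., 2010). For irreversible dynamics, Kosoy (2019) and Plaut et al. (2026) give guarantees with a mentor who suggests actions, under a finite hypothesis class and a local generalization assumption respectively. Azar et al. (2013) and Golowich and Moitra (2022) study advice in the form of candidate policies or predicted values. Each of these works fixes the form of the help.

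Counting bits from an all-knowing source is the viewpoint of advice complexity for online algorithms (Boyar et al., 2017). In MDPs, a chain of Heaven-or-Hell choices shows that $\Omega(S\log A)$ bits are needed. We know of no earlier lower bound, valid for every source, that grows with $T$ or is quadratic in $S$. Chatterjee and Ibsen-Jensen (2012) bound the working memory of finite-horizon strategies in a known MDP, which is a different resource.

The closest upper bound is the net of non-stationary policies of Wang et al. (2020). It is obtained by rounding the model, and for regret $R$ it spends about $\log_2(T^2/R)$ bits on each of order $S^2A$ parameters. We show that the factor $S^2A$ cannot be avoided and that the right price per parameter is $\frac12\log_2(T/R)$.

Our upper bound combines two known tools. The first is the device by which Dudley (1974) and Bronshtein and Ivanov (1975) approximate convex bodies, which we use through the parametrization of Minty (1962). The second is the Fourier bound for branching programs of Chattopadhyay et al. (2018), applied as in the coin problem of Brody and Verbin (2010).

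**The intuitive difficulty of slow transitions** One might expect $S\log_2A$ bits to be enough, since they name a stationary policy. However, when some transitions have probability of order $1/T$, the best action depends on the time that is left. Switching between two actions $\delta T$ steps too early typically costs about $\delta^2T$. For regret $R$, each switching time must thus be known to relative precision $\sqrt{R/T}$. We show that the number of independent switching times can be comparable to the number of transition probabilities, and that the learner's own observations reveal almost nothing about them.

**Contribution and outline** Section 2 fixes the model. Section 3 builds MDPs that satisfy sharpness and mobility and have order $S^2A$ hidden switching times. Section 4 states the results, and Section 5 proves them:

- Theorem 4 is the lower bound $\Omega(S^2A\log T)$ on these MDPs. It answers (ii) in the negative.
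- Theorems 5 and 6 answer (iii) for a fixed budget of bits. They give the leading constant up to a factor $(1-1/S)(1-1/A)$, and exactly when the rewards and one action are known.

Section 6 answers (i) in the negative and treats teachers.

## 2. Setup and Notations

**Setting** An MDP $M=(\mu,p)$ has $S$ states, $A$ actions, rewards in $[0,1]$ with means $\mu(s,a)$, and a time-homogeneous kernel $p$. The horizon $T$ and the initial state $s_1$ are known. Logarithms are in base 2.

A *protocol* consists of a learner and a source that share a random seed. Before each action, the learner may ask any number of questions, and each is answered by one bit. An answer may depend on $M$, the seed and the whole past. The learner's decisions, including whether to ask, depend only on the seed and on the states, rewards and answers it has seen. We write $B$ for the total number of answers.

### 2.1 Regret Definition

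Let $V_0=0$ and

$$Q_n(s,a)=\mu(s,a)+\sum_{s'}p(s'|s,a)V_n(s'),\qquad V_{n+1}(s)=\max_aQ_n(s,a).$$

Then $0\le V_{n+1}-V_n\le1$. The action gap is $\Delta_n(s,a)=V_{n+1}(s)-Q_n(s,a)$. At time $t$, the number of steps after the current one is $n=T-t$. By telescoping, the regret satisfies

$$V_T(s_1)-\mathbb E\sum_{t=1}^Tr_t=\mathbb E\sum_{t=1}^T\Delta_{T-t}(s_t,a_t).\tag{1}$$

We call the sum of the gaps along a run its *loss*.

Questions take no time in this model. Our lower bounds also hold for the active regret of Maillard et al. (2019), where time spent on asking earns nothing. Indeed, a learner that pauses can be imitated by one that skips the pauses, and rewards are non-negative.

### 2.2 Measures of Complexity

We recall three notions from Maillard et al. (2019).

**Local diameter** The diameter of a set of states is the largest minimal expected travel time from one of its elements to another. The local diameter $d^\star$ is the least $d\ge1$ for which the maximal sets of diameter at most $d$ partition the state space. These sets are the *regions*. We exclude $d<1$, which always gives singletons.

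**Sharpness** Action-gaps are at least $\gamma$-sharp if each pair $(s,a)$ satisfies either $\Delta_n(s,a)\le d^\star$ for all $n<T$, or $\Delta_n(s,a)>\gamma n$ for all $n<T$.

**Mobility** We use their Assumption 1 with the most favorable parameter, $p_0=1$. Whenever a one-step transition from one region to another (or to itself) is possible, some state-action pair of the first region makes it with probability one.

**Definition 1** *An MDP is* tame *if $d^\star\le S$, its action-gaps are at least $\frac14$-sharp, it satisfies mobility with $p_0=1$, and every region can be entered directly from the initial region.*

Tame MDPs meet all the hypotheses of their Theorem 7, but $p_{\min}$ may be small.

**Definition 2** *For a class $\mathcal M$ of MDPs, $b^\star(\mathcal M,T,R)$ is the least $b$ such that some protocol always has $B\le b$ and has regret at most $R$ on every $M\in\mathcal M$.*

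We write $\mathcal M_{\rm all}$ for the class of all MDPs with $S$ states and $A$ actions. For $M^\circ\in\mathcal M_{\rm all}$, the class $\mathcal M(M^\circ)$ consists of the MDPs that have the same rewards as $M^\circ$ and the same transitions under action $0$.

## 3. The Hall MDPs

### 3.1 High-level Description

Half of the states form a *hall*, where the learner starts. Reward in the hall comes from *work* actions. Each of them has the same small probability of dropping the learner into a *trap*, from which it cannot return. Work actions differ slightly in their pay and in which trap they favor.

The value of a trap depends on the time left. We choose the traps so that signed combinations of four of these values form bumps with disjoint supports in time. While a bump rises, the best work action runs through $0,1,2,\dots$, and it changes whenever the bump crosses a hidden threshold. There is one threshold for each hall state, each bump and each work action other than $0$, hence order $S^2A$ in total. The thresholds affect only where the learner lands if it falls, so they cannot be observed from the hall.

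### 3.2 Details

Let $S\ge10$, $A\ge5$ and $T\ge2S$. Put

$$m=\lceil S/2\rceil,\qquad K=\Big\lfloor\frac{S-m-1}4\Big\rfloor,\qquad J=A-4,$$

$$\lambda=\frac1{4T},\qquad\beta=1-\lambda,\qquad L=2\Big\lfloor\frac T{16K}\Big\rfloor,\qquad\eta=\frac{2^{-20}}{K^3J}.$$

Then $S/17\le K\le S/8$, $\beta^T\ge3/4$ and $L\ge T/(16K)$. All rewards are deterministic. Where fewer than $A$ actions are listed, the remaining ones are duplicates.

**Traps** There are $m$ hall states and $4K$ traps $\tau_{j,i}$, with $1\le j\le K$ and $0\le i\le3$. The other states, of which there is at least one, are absorbing and pay $0$. We call one of them Hell. Trap $\tau_{j,i}$ has the *knot*

$$k_{j,i}=\lceil T/2\rceil+(3j-3+i)L\le T-1.$$

A trap with knot $k$ has three actions:

- *burn* pays $1/2$, leads to Hell with probability $\lambda$, and otherwise stays;
- *save* pays $\beta^k/2$ and stays;
- *quit* pays $0$ and leads to Hell.

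The following lemma is proved in Section 5.1.

**Lemma 3** *For each $j$ there are reals $\alpha_{j,0},\dots,\alpha_{j,3}$, with sum zero and $|\alpha_{j,i}|\le16/(\lambda L^2)$, such that the function*

$$\varphi_j(n)=\sum_{i=0}^3\alpha_{j,i}V_n(\tau_{j,i})$$

*takes values in $[0,2]$, vanishes unless $k_{j,0}<n<k_{j,3}$, reaches a value of at least $1$, and changes by at most $2/L$ per step.*

**The hall** The hall states lie on a path, and one of them is the initial state. Two *move* actions pay $0$ and lead deterministically to the left or right neighbor, or stay in place if there is none. One *exit* action pays $0$ and leads deterministically to a state outside the hall. Since $S-m\le m$, we can arrange that every outside state is the target of some exit.

The remaining actions are the work actions $a=0,\dots,J$. They depend on a vector $\theta$ of thresholds

$$\theta_{h,j,a}\in\Big[\frac{a-1/2}J,\frac aJ\Big],\qquad h\text{ in the hall},\quad1\le j\le K,\quad1\le a\le J.$$

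In state $h$, work action $a$ pays $1-\eta\sum_{a'=1}^aa'/J$. With probability $1-\lambda$ it leads to a uniformly random hall state. Otherwise the learner *falls* into a trap, according to

$$p^\theta(\tau_{j,i}|h,a)=\frac\lambda{4K}+\eta\,\alpha_{j,i}\sum_{a'=1}^a\frac{a'}{J\theta_{h,j,a'}}.\tag{2}$$

Each summand lies in $[1,2]$, and $\lambda L\ge1/(64K)$. The second term of (2) is therefore at most $32\eta J/(\lambda L^2)\le\lambda/(8K)$ in absolute value, and it sums to zero over $i$. So this defines an MDP $M^\theta$, with $p_{\min}\ge1/(4ST)$.

## 4. Performance Limits

**Theorem 4 (Lower bound for tame MDPs)** *There is an absolute constant $c>0$ with the following property. Let $S\ge10$, $A\ge5$, $R\ge1$ and $T\ge2^{30}S^5A^3R$. The MDPs $M^\theta$ are tame. If a protocol has regret at most $R$ on all of them, then on one of them*

$$\mathbb E[B]\ \ge\ c\,S^2A\,\log\frac T{S^5A^3R}.$$

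For $R=\sqrt T$ and $T\ge2^{60}(SA)^{20}$, this is $\Omega(S^2A\log T)$. Up to a constant factor, it is the cost of writing down the whole transition table to inverse-polynomial precision. The bound holds although all $M^\theta$ have the same rewards, regions and transition graph, so the learner knows in advance which actions are irreversible.

The next result needs no assumption on the dynamics.

**Theorem 5 (Upper bound)** *Consider a class of MDPs in which the transition laws of $u$ given state-action pairs and the mean rewards of $u'$ given pairs are arbitrary, and all others are fixed. Let $\kappa=(S-1)u+u'$, $T\ge4$ and $1\le R\le T$. There is a set $\Pi$ of deterministic time-dependent Markov policies, with*

$$\log|\Pi|\le\frac\kappa2\log\frac TR+C\log\log T,$$

*that contains a policy of regret at most $R$ for every MDP of the class. The constant $C$ depends only on $S$ and $A$.*

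The source can send the index of such a policy before the first step. Our third result shows that the factor $\frac12$ is optimal.

**Theorem 6 (The leading constant)** *Let $S,A\ge2$ and $\kappa_0=S(S-1)(A-1)$. There is $C=C(S,A)$ such that, for all $T\ge4$ and $1\le R\le T$,*

$$\frac{\kappa_0}2\log\frac TR-C\ \le\ \max_{M^\circ}b^\star(\mathcal M(M^\circ),T,R)\ \le\ \frac{\kappa_0}2\log\frac TR+C\log\log T,$$

$$\frac{\kappa_0}2\log\frac TR-C\ \le\ b^\star(\mathcal M_{\rm all},T,R)\ \le\ \frac{S^2A}2\log\frac TR+C\log\log T.$$

The number $\kappa_0$ is the dimension of $\mathcal M(M^\circ)$. For regret $\sqrt T$, each unknown transition parameter thus costs $\frac14\log T$ bits in the worst case. The lower bound allows adaptive questions, while the upper bound uses a single message. In the first line of the theorem, being active therefore saves at most $O(\log\log T)$ bits.

**Remark 7** *The hard MDPs depend on $T$ and have $p_{\min}$ of order $1/T$. Our results neither use nor contradict Theorem 7 of Maillard et al. (2019). Dependence on $T$ is necessary: in a fixed MDP, a gain-optimal stationary policy has regret bounded by an MDP-dependent constant (Puterman, 1994, Chapter 9). The MDPs used for Theorem 6 are not tame.*

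**Remark 8** *A set $\Pi$ as in Theorem 5 yields a protocol, so the lower bounds apply to $\lceil\log|\Pi|\rceil$. In particular, the exponent $S^2A$ in the policy net of Wang et al. (2020) cannot be reduced by more than a constant factor.*

**Remark 9** *If each of the $b$ bits costs one time step, the learner can run the first $T-b$ steps of the policy it receives. Its active regret is then at most $R+b$. We make no claim of computational efficiency.*

**Overview of the proofs** Both lower bounds use a grid of parameters with mesh $\delta$. For any two grid points, we find a state and a period of order $\delta T$ during which every action has a gap of order $\delta$ in one of the two MDPs. Hence one string of answers serves at most one grid point.

For the upper bound, we show that the value of a Markov policy has only polylogarithmic curvature under *relative* changes of the transition probabilities. The source then rounds a combination of the model and the gradient of the value. The loss is quadratic in the rounding error of this combination, which halves the number of digits.

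## 5. Analysis (Proofs of Theorems 4–6)

### 5.1 Preliminary results

**Observation 1** *Suppose that a real sequence changes by at most $\sigma$ per step and has terms strictly on both sides of a closed interval of length $\epsilon$. Then at least $\lfloor\epsilon/\sigma\rfloor$ consecutive terms lie in the interval.*

To see this, take two terms on opposite sides whose indices are closest. The indices differ by more than $\epsilon/\sigma$, and all terms in between lie in the interval.

**Observation 2** *Fix the seed, and fix a rule that gives the reward and the next state as a function of the time, state and action. Run the protocol under this rule, with the source answering first for $M$ and then for $M'$. If the two strings of answers are equal, the two runs have the same states and actions.*

This follows by induction over the learner's decisions, since it has seen the same data before each of them.

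**Proof of Lemma 3** Let $W_k(n)$ be the $n$-step value of a trap with knot $k$. Then

$$W_k(n+1)-W_k(n)=\max\{\tfrac12-\lambda W_k(n),\ \tfrac12\beta^k\}.$$

By induction, the first term equals $\beta^n/2$ for $n\le k$, and it keeps decreasing afterwards. So the increment is $\frac12\beta^{\min(n,k)}$, and

$$W_k(n+2)-2W_k(n+1)+W_k(n)=-\tfrac\lambda2\beta^n\,\mathbb I\{n<k\}.$$

Fix $j$, and write $k_i=k_{j,i}$ and $q=\beta^L$. Define

$$\psi=q^2W_{k_0}-(2q+q^2)W_{k_1}+(1+2q)W_{k_2}-W_{k_3}.$$

The coefficients have partial sums $q^2,-2q,1,0$. In particular $\psi(0)=\psi(1)=0$. For $k_0\le y<k_1$, put $\nu_y=\frac\lambda2\beta^{y+2L}\ge\frac38\lambda$. The second difference of $\psi$ equals $\nu_y$, $-2\nu_y$ and $\nu_y$ at $n=y$, $y+L$ and $y+2L$ respectively, and it vanishes elsewhere. Hence

$$\psi(n)=\sum_{y=k_0}^{k_1-1}\nu_y\max\{0,\ L-|n-1-y-L|\}.$$

Let $\nu=\sum_y\nu_y\ge\frac38\lambda L$. The function $\psi$ takes values in $[0,\nu L]$, vanishes unless $k_0<n<k_3$, and changes by at most $\nu$ per step. At $n=k_0+3L/2$, each maximum is at least $L/2$. Thus $\varphi_j=2\psi/(\nu L)$ has the stated properties, and its coefficients are at most $6/(\nu L)\le16/(\lambda L^2)$ in absolute value. ∎

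### 5.2 The lower bound for tame MDPs

#### 5.2.1 Action gaps in the hall

The values of the traps do not depend on $\theta$. By (2), consecutive work actions satisfy

$$Q_n(h,a)-Q_n(h,a-1)=\frac{\eta a}J\Big(\sum_j\frac{\varphi_j(n)}{\theta_{h,j,a}}-1\Big).$$

For each $n$, at most one $\varphi_j(n)$ is non-zero. Taking that $j$, or any $j$ if there is none, we get

$$Q_n(h,a)-Q_n(h,a-1)=\eta\,\frac a{J\theta_{h,j,a}}\big(\varphi_j(n)-\theta_{h,j,a}\big),\qquad\frac a{J\theta_{h,j,a}}\in[1,2].\tag{3}$$

**Lemma 10** *Each $M^\theta$ is tame. For $n<T$, moves have gap at least $1/2$ and exits have gap larger than $n/4$.*

**Proof** States outside the hall have $V_n\le n/2$. We show by induction that the hall values $V_n(h)$ are at least $3n/4$ and within $1/4$ of each other. Let $\bar V_n$ be their mean. The value $Q_n(h,0)$ does not depend on $h$, and

$$Q_n(h,0)\ge1+(1-\lambda)\bar V_n\ge\bar V_n+\tfrac34.$$

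A move has value at most $\bar V_n+\frac14$, and an exit has value at most $n/2$. This gives the two gap bounds and shows that some work action is optimal. By (3), the values of the work actions at $h$ are within $4\eta J\le\frac14$ of each other. So $V_{n+1}(h)\in[Q_n(h,0),Q_n(h,0)+\frac14]$, which completes the induction.

A move has gap at most $1+\frac14$, because $V_{n+1}(h)\le1+\max_{h'}V_n(h')$. Work, burn and save have gap at most $1$. Quit has gap $W_k(n+1)\ge\frac38(n+1)$. Gaps in the absorbing states are zero.

Work and exit leave the hall forever with positive probability. The travel time between hall states is therefore their distance on the path. An outside state communicates with no other state. For $1\le d<m-1$, the maximal sets of diameter at most $d$ in the hall are overlapping segments. So $d^\star=m-1\ge4$, and the regions are the hall and the outside singletons.

Sharpness follows from the gap bounds. Every possible transition between regions is made with certainty by a move, an exit, save, quit, or an action of an absorbing state. The exits reach every outside region. ∎

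**Lemma 11** *Suppose that $\theta_{h,j,a}+\delta\le\theta'_{h,j,a}$ for some $(h,j,a)$ and $\delta>0$. There are $\lfloor\delta L/6\rfloor$ consecutive times $t\in[2,T/2]$ at which every work or move action $e$ satisfies*

$$\Delta^\theta_{T-t}(h,e)+\Delta^{\theta'}_{T-t}(h,e)\ge\eta\delta/3.$$

**Proof** By Lemma 3 and Observation 1, there are $\lfloor\delta L/6\rfloor$ consecutive values of $n$ with

$$\theta_{h,j,a}+\delta/3\le\varphi_j(n)\le\theta_{h,j,a}+2\delta/3.$$

They satisfy $T/2<n\le T-2$. The thresholds increase with the action. So by (3), $Q^\theta_n(h,\cdot)$ increases along $0,\dots,a$, and its last increment is at least $\eta\delta/3$. Likewise $Q^{\theta'}_n(h,\cdot)$ decreases along $a-1,\dots,J$, and its first decrement is at least $\eta\delta/3$. Hence work actions below $a$ have gap at least $\eta\delta/3$ under $\theta$, and the others have such a gap under $\theta'$. Moves are covered by Lemma 10. ∎

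#### 5.2.2 Counting the answers

**Step 1: The grid.** Put

$$N=\Big\lfloor\sqrt{\frac T{2^{26}S^5A^3R}}\Big\rfloor\ge4,\qquad\delta=\frac1{2JN},\qquad\ell=\Big\lfloor\frac{\delta L}6\Big\rfloor,\qquad\rho=\frac{\ell\eta\delta}{12m}.$$

Let $\Theta$ consist of the vectors with $\theta_{h,j,a}\in\{a/J-i\delta:0\le i<N\}$, so that $|\Theta|=N^{mKJ}$. We have $\delta L/6\ge T/(192JKN)\ge1$, hence $\ell\ge T/(384JKN)$. Using $R\ge1$, $K\le S/8$, $m\le S$ and $J\le A$, we obtain

$$\frac\ell m\ge8\sqrt T,\qquad\frac T8\ge\rho\ge\frac T{9216\cdot2^{20}J^3K^4mN^2}\ge24R.\tag{4}$$

**Step 2: Runs without a fall.** Let $X_2,\dots,X_{T+1}$ be independent uniform hall states. Let $\omega$ consist of these variables and the seed. The *ideal run* for $(\theta,\omega)$ is the run in which the source answers for $M^\theta$ and a work action at time $t$ always leads to $X_{t+1}$. It stops after the first exit, or at time $T$. Write $w(\theta,\omega)$ for its string of answers and $\mathrm{Loss}(\theta,\omega)$ for its loss in $M^\theta$.

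The real run can be generated from $\omega$, from $T$ independent coins of bias $\lambda$ that decide the falls, and from further randomness used in and on entering the traps. With probability $\beta^T\ge3/4$, independently of $\omega$, no coin calls for a fall. In that case the real run extends the ideal run. Since gaps are non-negative, (1) gives

$$\mathbb E_\omega\mathrm{Loss}(\theta,\omega)\le\tfrac43R,\qquad\mathbb E^\theta[B]\ge\tfrac34\,\mathbb E_\omega|w(\theta,\omega)|.\tag{5}$$

Call $\omega$ *good* if every hall state occurs at least $\ell/(2m)$ times among any $\ell$ consecutive $X_t$. By Chernoff's bound and (4), $\omega$ fails to be good with probability at most $mTe^{-\ell/(8m)}\le T^2e^{-\sqrt T}\le1/9$.

**Step 3: One string serves one MDP.** Let $\omega$ be good, and let $\theta\ne\theta'$ in $\Theta$ satisfy $w(\theta,\omega)=w(\theta',\omega)$. We claim that

$$\mathrm{Loss}(\theta,\omega)+\mathrm{Loss}(\theta',\omega)\ge\rho.\tag{6}$$

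By Observation 2, the two ideal runs have the same states and actions. An exit at a time $t\le T/2$ costs more than $T/8\ge\rho$, so suppose there is none. Take the state $h$ and the $\ell$ times given by Lemma 11, exchanging $\theta$ and $\theta'$ if necessary.

At least $\ell/(2m)$ of these times have $X_t=h$. For each of them, either the action at time $t-1$ was a move, or $s_t=h$. In both cases one of the steps $t-1$ and $t$ contributes at least $\eta\delta/3$ to the left side of (6). Each step is counted at most twice, which proves (6).

**Step 4: Conclusion.** Draw $\theta$ uniformly from $\Theta$, and let $b=\lfloor\log|\Theta|\rfloor-4$. By (6), for good $\omega$ the parameters with loss below $\rho/2$ have distinct strings. There are fewer than $2^b$ strings of length less than $b$. Markov's inequality with (4) and (5) gives

$$\mathbb P(|w|<b)\le\frac19+\frac{4R/3}{\rho/2}+\frac{2^b}{|\Theta|}\le\frac19+\frac19+\frac1{16}<\frac13.$$

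By (5), some $\theta$ has $\mathbb E^\theta[B]\ge b/2$. Since $\log|\Theta|\ge10$, this is at least $\frac14mKJ\log N$. Finally, $mKJ\ge S^2A/170$ and $\log N\ge\frac1{30}\log(T/(S^5A^3R))$. This proves Theorem 4. ∎

### 5.3 The upper bound

#### 5.3.1 Relative perturbations of the kernel

A read-once branching program of width $S$ and length $T$ starts in a fixed element of a set of size $S$. At step $i$, it updates this element by a map that depends only on $i$ and on the input $\sigma_i\in\{-1,1\}$. Its output is a $\{0,1\}$-valued function of the final element.

**Theorem 12 (Chattopadhyay et al., 2018)** *There is an absolute constant $C_0\ge1$ with the following property. If $F(\sigma)=\sum_I\widehat F(I)\prod_{i\in I}\sigma_i$ is computed by such a program, with $T\ge2$, then $\sum_{|I|=k}|\widehat F(I)|\le(C_0\log T)^{Sk}$ for every $k\ge1$.*

Put $\Xi=(C_0\log T)^{2S}$.

**Lemma 13** *Let $\pi$ be a deterministic time-dependent Markov policy and $p$ a kernel. Let $\dot p$ have zero row sums and satisfy $|\dot p|\le p$ entrywise. For $t\le T$ and a state $s$, let $\phi(z)$ be the probability that $s_t=s$ under $\pi$ and the kernel $p+z\dot p$. Then $|\phi'(0)|\le\Xi$ and $|\phi''(0)|\le2\Xi$.*

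**Proof** Both $p+\dot p$ and $p-\dot p$ are kernels. For each time $i<t$, state $x$ and sign $\sigma$, draw independently a state $\Psi_i(x,\sigma)$ from $(p+\sigma\dot p)(\cdot|x,\pi_i(x))$. For fixed $\Psi$, set $s_{i+1}=\Psi_i(s_i,\sigma_i)$. The indicator $F_\Psi$ of $s_t=s$ is then computed by a branching program of width $S$, which we pad to length $T$.

Let the signs be independent with mean $z\in[-1,1]$. Averaged over $\Psi$ and the signs, the states follow the kernel $p+z\dot p$. Hence

$$\phi(z)=\mathbb E_\Psi\sum_I\widehat F_\Psi(I)z^{|I|}.$$

The claim follows from Theorem 12 with $k=1$ and $k=2$. ∎

#### 5.3.2 Construction of the policy set

We may assume that $\kappa\ge1$.

**Step 1: Removing tiny probabilities.** Mix each unknown transition law with the uniform law, giving the latter weight $1/(4T^2)$. By coupling, the value of any policy changes by at most $1/4\le R/4$. So it suffices to achieve regret $R/2$ on the MDPs whose unknown probabilities are all at least $1/(4ST^2)$.

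**Step 2: Cells.** For each unknown probability, record the integer $k$ such that it lies in $(2^{-k-1},2^{-k}]$. This splits the MDPs into at most $(1+\log(4ST^2))^{S^2A}$ convex cells.

Fix a cell. In each unknown row, single out one entry with the smallest $k$. It is determined by the other entries. As coordinates, take the numbers $2^kp(s'|s,a)$ for those other entries, together with the unknown mean rewards. The cell becomes a convex subset of $[0,1]^\kappa$.

Let $v$ be a vector of Euclidean norm $1$. Moving in direction $v$ changes each reward at rate at most $1$. It changes an ordinary entry at rate at most $2^{-k}$, and the singled-out entry at rate at most $(S-1)2^{-k}$, with $k$ the integer of the entry concerned. So $|\dot p|\le2Sp$ at every point of the cell.

Let $f_\pi(x)$ be the $T$-step value of $\pi$ in the MDP with coordinates $x$, divided by $T$:

$$f_\pi(x)=\frac1T\sum_{t=1}^T\sum_s\mathbb P^\pi_x(s_t=s)\,\mu_x(s,\pi_t(s)).$$

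This is a polynomial in $x$. By Lemma 13 applied to $\dot p/(2S)$, its first derivative in direction $v$ is at most $2S^2\Xi+1$ in absolute value, and its second is at most $8S^3\Xi+4S^2\Xi$. With $H=12S^3\Xi$, throughout the cell and for every $\pi$,

$$\|\nabla f_\pi\|\le H,\qquad\|\nabla^2f_\pi\|_{\rm op}\le H.\tag{7}$$

**Step 3: What to round.** For each $x$ in the cell, choose an optimal policy $\pi_x$ and put

$$g_x=\nabla f_{\pi_x}(x),\qquad\Phi(x)=g_x+2Hx\in[-H,3H]^\kappa.$$

Let $x,y$ be in the cell and $v=y-x$. We use (7), then the optimality of $\pi_x$ at $x$, then (7) again:

$$\begin{aligned}f_{\pi_x}(y)&\ge f_{\pi_x}(x)+\langle g_x,v\rangle-\tfrac H2\|v\|^2\\&\ge f_{\pi_y}(x)+\langle g_x,v\rangle-\tfrac H2\|v\|^2\\&\ge f_{\pi_y}(y)-\langle g_y-g_x,v\rangle-H\|v\|^2.\end{aligned}$$

Therefore

$$f_{\pi_y}(y)-f_{\pi_x}(y)\le\langle\Phi(y)-\Phi(x),v\rangle-H\|v\|^2\le\frac{\|\Phi(y)-\Phi(x)\|^2}{4H}.\tag{8}$$

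**Step 4: Counting.** Cover $[-H,3H]^\kappa$ by at most $(1+\sqrt{8\kappa HT/R})^\kappa$ cubes of side $\sqrt{2HR/(\kappa T)}$. For each cube that meets the image of $\Phi$, choose one $x$ with $\Phi(x)$ in the cube, and put $\pi_x$ into $\Pi$. If $\Phi(y)$ lies in the same cube, then (8) shows that $\pi_x$ has regret at most $R/2$ at $y$.

We do this for every cell. Both $H$ and the number of cells are polylogarithmic in $T$ for fixed $S$ and $A$. This proves Theorem 5. ∎

### 5.4 The leading constant

The upper bounds of Theorem 6 follow from Theorem 5, with $\kappa=\kappa_0$ and $\kappa=S^2A$. For the lower bounds it suffices to treat one class $\mathcal M(M^\circ)$. The hall MDPs lose a constant factor because they separate the states where decisions are made from the states that measure time. We now let every state do both.

In this subsection, $\beta$, $\eta$ and $M^\theta$ are defined anew, and $c,C$ denote positive constants that depend only on $S$ and $A$. We may assume that $T/R$, and hence $T$, exceeds any such constant.

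#### 5.4.1 Actions with polynomial advantage

Let the states be $0,\dots,D$, where $D=S-1$, and start in state $0$. Put $\beta=e^{-1/T}$. Action $0$ pays $1/4$ in state $0$ and $3/4$ elsewhere. Its kernel $\bar p$ jumps to a uniform state with probability $1-\beta$. With the remaining mass, state $0$ stays in place, while a state $i\ge1$ stays with probability $\beta^i$ and moves to $0$ with probability $\beta-\beta^i$.

Let $\bar V_n$ be the value of always playing action $0$. The difference $\bar V_n(i)-\bar V_n(0)$ obeys the recursion $x_{n+1}=\frac12+\beta^ix_n$. Hence

$$\bar V_n(i)-\bar V_n(0)=\frac{1-z^i}{2(1-\beta^i)},\qquad z=\beta^n.\tag{9}$$

Any polynomial of degree at most $D$ can be written as $g(z)=g(1)+\sum_{i=1}^Dg_i(1-z^i)$. For a small $\eta>0$, the *action of type $g$* is obtained from action $0$ as follows. Add $\eta g(1)$ to the reward, and for each $i\ge1$ shift probability $2\eta(1-\beta^i)g_i$ from destination $0$ to destination $i$. By (9), its advantage over action $0$, computed with $\bar V_n$, is exactly $\eta g(\beta^n)$.

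Fix points $z_{s,a,j}\in(1/e,1)$ for $0\le s\le D$, $1\le a<A$ and $1\le j\le D$, strictly increasing in lexicographic order. There are $\kappa_0$ of them. Let $\Lambda_{s,a,j}$ be the polynomial of degree $D$ that equals $1$ at $z_{s,a,j}$, and vanishes at $1$ and at the $z_{s,a,j'}$ with $j'\ne j$. For $\theta\in[0,\eta]^{\kappa_0}$, define

$$f^\theta_{s,a}(z)=-\prod_{j=1}^D(z_{s,a,j}-z)+\sum_{j=1}^D\theta_{s,a,j}\Lambda_{s,a,j}(z).$$

Let $\iota(a)=0$ if $D$ is even, and $\iota(a)=a-1$ if $D$ is odd. Set

$$g^\theta_{s,0}=0,\qquad g^\theta_{s,a}=g^\theta_{s,\iota(a)}+f^\theta_{s,a}.$$

In $M^\theta$, action $a$ at state $s$ has type $g^\theta_{s,a}$, and rewards are deterministic. For small $\eta$, this is an MDP with

$$p^\theta(s'|s,a)\ge\frac1{4ST},\qquad p^\theta(s|s,a)\ge1-\frac ST.\tag{10}$$

Since $\Lambda_{s,a,j}(1)=0$, the rewards do not depend on $\theta$. Neither does action $0$. So every $M^\theta$ lies in $\mathcal M(M^0)$.

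#### 5.4.2 Separation

Define the normalized advantage

$$G^\theta_n(s,a)=\frac{Q^\theta_n(s,a)-Q^\theta_n(s,0)}\eta=g^\theta_{s,a}(\beta^n)+\varepsilon^\theta_n(s,a),$$

where

$$\varepsilon^\theta_n(s,a)=\frac1\eta\big\langle p^\theta(\cdot|s,a)-\bar p(\cdot|s),\ V^\theta_n-\bar V_n\big\rangle.$$

Row by row, $\|p^\theta-\bar p\|_1\le C\eta/T$ and $\|p^\theta-p^{\theta'}\|_1\le C\eta\|\theta-\theta'\|_\infty/T$. The rewards differ from those of action $0$ by at most $C\eta$. Induction on the Bellman equation gives, for $n\le T$,

$$\|V^\theta_n-\bar V_n\|_\infty\le C\eta T,\qquad\|V^\theta_n-V^{\theta'}_n\|_\infty\le C\eta T\|\theta-\theta'\|_\infty.$$

Together with $0\le V^\theta_{n+1}-V^\theta_n\le1$, this yields

$$|\varepsilon^\theta_n|\le C\eta,\qquad|\varepsilon^\theta_n-\varepsilon^{\theta'}_n|\le C\eta\|\theta-\theta'\|_\infty,\qquad|G^\theta_{n+1}-G^\theta_n|\le C/T.\tag{11}$$

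The constants here do not depend on $\eta$.

At the point $z_{s,a,j}$, the polynomials $g^0_{s,a}$ and $g^0_{s,\iota(a)}$ are equal, and they strictly exceed every other $g^0_{s,e}$. Indeed, if $D$ is even, then $f^0_{s,e}$ is negative there for all $e\ne a$. If $D$ is odd, it is positive for $e<a$ and negative for $e>a$.

By continuity, we can choose $c_1>0$ and disjoint closed intervals $Z_{s,a,j}\subset(1/e,1)$ around these points such that, on $Z_{s,a,j}$:

- $g^0_{s,a}$ exceeds $g^0_{s,e}$ by at least $2c_1$ for all $e\notin\{a,\iota(a)\}$;
- $f^0_{s,a}$ has opposite signs at the two ends, with absolute values at least $2c_1$;
- $\Lambda_{s,a,j}-\sum_{j'\ne j}|\Lambda_{s,a,j'}|\ge3/4$.

The *window* $(s,a,j)$ is the set of times $t$ with $\beta^{T-t}\in Z_{s,a,j}$. The windows occur in lexicographic order and are at least $cT$ steps apart. On this window, write $F^\theta_n=G^\theta_n(s,a)-G^\theta_n(s,\iota(a))$, where $n=T-t$.

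We now fix $\eta$ small enough, depending only on $S$ and $A$. By (11), for large $T$ and all $\theta,\theta'$, the following hold on the window:

(a) Actions other than $a$ and $\iota(a)$ have gap at least $\eta c_1$ at $s$.

(b) At the two ends, $F^\theta_n$ has absolute value at least $c_1$ and opposite signs. These signs do not depend on $\theta$.

(c) If $\theta_{s,a,j}-\theta'_{s,a,j}=\|\theta-\theta'\|_\infty$, then $F^\theta_n-F^{\theta'}_n\ge\frac12\|\theta-\theta'\|_\infty$.

**Lemma 14** *Let $C/T\le\delta\le c_1$ and $\|\theta-\theta'\|_\infty\ge\delta$. Consider a sequence of states and actions that, for every $s$, is in state $s$ throughout all windows $(s,a,j)$. Its losses in $M^\theta$ and $M^{\theta'}$ sum to at least $c\delta^2T$.*

**Proof** Choose a window to which (c) applies, exchanging $\theta$ and $\theta'$ if necessary. By (b), (11) and Observation 1, it contains at least $c\delta T$ times with $|F^\theta_n+F^{\theta'}_n|\le\delta/4$. At those times, (c) gives $F^\theta_n\ge\delta/8$ and $F^{\theta'}_n\le-\delta/8$. So $\iota(a)$ has gap at least $\eta\delta/8$ in $M^\theta$, and $a$ has such a gap in $M^{\theta'}$. All other actions are covered by (a). ∎

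#### 5.4.3 Counting the answers

Let $\Theta=(\delta\mathbb Z\cap[0,\eta])^{\kappa_0}$, with $\delta$ as in Lemma 14. Consider a protocol with $B\le b$, and suppose that $|\Theta|\ge2^{b+2}$.

Let $\mathcal X$ be the set of state sequences of length $T$ that visit $0,1,\dots,D$ in order, where the change from $s$ to $s+1$ occurs between the windows of $s$ and those of $s+1$. Then $|\mathcal X|\ge cT^D$.

Fix the seed and a sequence $x\in\mathcal X$. For each $\theta$, run the protocol along $x$, with the source answering for $M^\theta$. There are fewer than $2^{b+1}$ strings of answers. By Observation 2 and Lemma 14, each string is produced by at most one $\theta$ whose loss is below $c\delta^2T/2$. So at least half of $\Theta$ has loss at least $c\delta^2T/2$.

By (10), whatever the actions, $M^\theta$ produces $x$ with probability at least

$$(4ST)^{-D}(1-S/T)^T\ge cT^{-D}.$$

We sum over $x\in\mathcal X$ and average over $\theta$ and the seed. By (1), some $M^\theta$ has regret at least $c_2\delta^2T$, where $c_2=c_2(S,A)>0$.

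Now take $\delta=\sqrt{2R/(c_2T)}$. This satisfies the conditions of Lemma 14, because $R\ge1$ and $T/R$ is large. A protocol with regret at most $R$ must then have $2^{b+2}>|\Theta|\ge(\eta/\delta)^{\kappa_0}$. Thus $b\ge\frac{\kappa_0}2\log(T/R)-C$, which proves Theorem 6. ∎

## 6. Roll-outs & Teachers

The best source needs $\Theta(\log T)$ bits for regret $\sqrt T$. We now show that two familiar sources need polynomially many replies, already on small tame MDPs. In this section $c$ denotes positive absolute constants, $T\ge2$ and $\lambda=1/(4T)$. A *wait* action pays $0$ and stays in place.

The first bound is a standard two-point argument.

**Proposition 15** *Suppose that the learner may observe up to $N$ simulated transitions at no cost. On some tame MDP with two states and four actions, its regret is at least $cT\sqrt{T/(T+N)}$.*

So the minimax active regret with roll-outs is linear on tame MDPs. Even free roll-outs need $N=\Omega(T^2)$ for regret $O(\sqrt T)$.

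**Proof** The states are the initial state and Hell. The actions are wait, quit, and two work actions that pay $1$. These fall to Hell with probabilities $\lambda(1-\epsilon)$ and $\lambda(1+\epsilon)$, and otherwise stay, where $\epsilon^2=T/(8(T+N))$. The two MDPs differ in which work action is the safer one.

In the initial state, $V_{n+1}-V_n\in[3/4,1]$. The worse work action has gap $2\lambda\epsilon V_n$, wait has gap in $[3/4,1]$, and quit has gap at least $3(n+1)/4$. Both MDPs are thus tame, with $d^\star=1$.

Each real or simulated transition contributes at most $16\lambda\epsilon^2$ nats to the Kullback–Leibler divergence between the two laws of the history. The total is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Under either law, with probability at least $13/16$, no work action falls at a time $t\le T/2$. On such a history, either the learner quits by time $T/2$, or the two gaps sum to at least $3\epsilon/16$ at each of these times. In both cases the two losses sum to at least $\epsilon T/16$. So the two regrets sum to at least $(\frac{13}{16}-\frac12)\epsilon T/16$. ∎

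A *teacher* answers a query $(s,n)$ with the lowest-numbered action that maximizes $Q_n(s,\cdot)$. The learner may ask about any state and any time.

**Proposition 16** *Suppose that a learner makes at most $N$ teacher queries and has regret at most $R\ge1$ on all tame MDPs with five states and seven actions. Then $N+1\ge c(T/R)^{1/3}$.*

**Proof** Let $\beta=e^{-1/(12T)}$. The states are the initial state $h$, Hell, and traps $\tau_1,\tau_2,\tau_3$. In $\tau_i$ the learner can wait, quit or burn. Burning pays $1/2$, stays with probability $\beta^i$, and otherwise leads to Hell. It is optimal, with value increments $\beta^{in}/2\ge3/8$, so $V_n(\tau_i)$ is given by the right side of (9).

In $h$ the learner can wait, take one of four exits, or use work action $0$ or $1$. Both work actions pay $1$ and stay with probability $1-\lambda$. Action $0$ spreads the mass $\lambda$ evenly over the other four states. Action $1$ is obtained from it as in Section 5.4.1, with Hell as destination $0$, a small absolute constant $\eta$, and type

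$$g^\theta(z)=(1-z)\big(\delta^2-(z-\theta)^2\big).$$

Thus $Q_n(h,1)-Q_n(h,0)=\eta g^\theta(\beta^n)$. As in Lemma 10, waiting in $h$ has gap in $[3/4,1]$, and exits and quits have gap above $n/4$. The MDP is tame, with $d^\star=1$.

For $\delta=c/(N+1)$, choose $2N+2$ values of $\theta$ in $(e^{-1/12},e^{-1/24})$, at distance at least $3\delta$ from each other and from the ends. We may assume that $\delta T\ge1$, since otherwise the claim is trivial. The teacher gives a default answer, independent of $\theta$, except to queries $(h,n)$ with $|\beta^n-\theta|<\delta$.

Fix the seed, and consider ideal runs without a fall, as in Section 5.2.2. A default answer rules out at most one candidate. So at least $N+2$ candidates receive only default answers and share the same ideal run.

Let $\theta\ne\theta'$ be two of them. There are at least $\delta T$ times, all before $T/2$, with $|\beta^n-\theta|\le\delta/2$. At these times $g^\theta\ge c\delta^2$ and $g^{\theta'}\le-c\delta^2$. An exit before $T/2$ costs at least $T/8$. So the two losses sum to at least $c\delta^3T$.

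Hence at least half of all candidates have loss at least $c\delta^3T/2$. The real run extends the ideal run with probability at least $3/4$. Averaging over $\theta$ and the seed gives $R\ge c\delta^3T$. ∎

## 7. Conclusion

Regret $\sqrt T$ can be obtained from $O(\log T)$ bits of external information uniformly over all finite MDPs of a given size. If the guarantee is to be free of $p_{\min}$, no source can do with less than order $S^2A\log T$ bits, even under sharpness and mobility.

**The amount of information and its form** Roll-outs and optimal-action advice do not attain this rate. Roll-outs are too noisy about rare transitions, and a recommended action does not say when it will stop being optimal. Removing $p_{\min}$ from the guarantee of Maillard et al. (2019), while keeping logarithmic help, therefore requires a different source.

**Perspective** Three questions remain open. For $\mathcal M_{\rm all}$, we have only placed the coefficient of $\frac12\log(T/R)$ between $S(S-1)(A-1)$ and $S^2A$. We do not know the leading constant for the expected number of bits, where asking actively may help. Finally, we have no upper bound that matches Proposition 16.

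## References

M. G. Azar, A. Lazaric, and E. Brunskill. Regret bounds for reinforcement learning with policy advice. In *ECML PKDD*, 2013.

J. Boyar, L. M. Favrholdt, C. Kudahl, K. S. Larsen, and J. W. Mikkelsen. Online algorithms with advice: A survey. *ACM Computing Surveys*, 50(2), 2017.

J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *FOCS*, 2010.

E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

K. Chatterjee and R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617, 2012.

E. Chattopadhyay, P. Hatami, O. Reingold, and A. Tal. Improved pseudorandomness for unordered branching programs through local monotonicity. In *STOC*, 2018.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

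N. Golowich and A. Moitra. Can Q-learning be improved with advice? In *COLT*, 2022.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

V. Kosoy. Delegative reinforcement learning: Learning to avoid traps with a little help. In *SafeML Workshop at ICLR*, 2019.

O.-A. Maillard, T. A. Mann, R. Ortner, and S. Mannor. Active roll-outs in MDP with irreversible dynamics. Manuscript, 2019.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

B. Plaut, J. Liévano-Karim, H. Zhu, and S. Russell. Safe learning under irreversible dynamics via asking for help. *Journal of Machine Learning Research*, 27, 2026.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

R. Wang, S. S. Du, L. F. Yang, and S. M. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.
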